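# Oblivious Orders for the Electric Vehicle Touring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Lu and Shen approximate the electric vehicle touring problem by fixing the order of the cities first and choosing the battery-swaps afterwards. Their order is *oblivious*: it ignores where the stations are and how long a swap takes. We study how far their ratios can be improved by any oblivious order. Let $U$ be the battery capacity, let swap times lie in $[b_{\min},b_{\max}]$, and put $\rho=(U+b_{\max})/(U+b_{\min})$. When every city has a station and all distances are at most $U$, their ratio is linear in $\rho$. We prove a lower bound of $\Omega(\sqrt\rho)$. In doubling metrics we attain $O(\sqrt\rho+\log\Delta)$, where $\Delta$ is $2U$ divided by the smallest distance. If distances may exceed $U$ even slightly, no oblivious order guarantees a ratio below $\rho$. When every city is within $\alpha U$ of a station, $\rho$ is bounded and distances are at most $U$, their ratio is of order $1/(1-2\alpha)$. Here the best oblivious ratio lies between $\Omega(L/\log L)$ and $O(L)$, where $L=\log(2/(1-2\alpha))$. The lower bounds are unconditional and also hold for randomized orders.

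**Keywords.** *Approximation algorithm, electric vehicle, lower bound, universal tour, vehicle routing*

## 1 Introduction

A delivery fleet often serves its customers in the same sequence every day. For an electric vehicle (EV), the conditions under which that sequence is driven keep changing. Queues build up at some battery switch stations, and stations open or close. It is therefore useful to have one sequence that remains good whatever the state of the stations.

In the *EV touring problem* of Liao, Lu and Shen [9], a vehicle with battery capacity $U$ must visit a set of cities in the least total travel and swap time. In the *on-site* model every city has a station. In the *off-site* model every city has a station within distance $\alpha U$, where $\alpha<1/2$. The algorithms of [9] already produce a sequence of the desired kind, since their first phase runs Christofides' algorithm on the cities alone. With

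$$\rho=\frac{U+b_{\max}}{U+b_{\min}},$$

their ratios are of order $\rho$ in the on-site model and $\rho/(1-2\alpha)$ in the off-site model.

In this paper, we ask how much of this loss is caused by the particular tour, and how much by choosing the order without looking at the stations. We give the first phase unlimited computing time. We let the second phase be optimal, with arbitrary detours to stations. Our lower bounds thus apply to every algorithm of this two-phase form. They do not apply to algorithms that choose the order after seeing the stations and their swap times.

**Our contribution.** Distances are assumed to be at most $U$, as in [9], except in item 3.

1. In the on-site model, every order chosen without the swap times can be forced to lose $\Omega(\sqrt\rho)$. The example is a square grid with two swap times. On this example, an order returned by Christofides' algorithm can lose $\Omega(\rho)$.

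2. Given only the metric, $U$ and $\rho$, we compute in polynomial time an order with ratio $O(\sqrt\rho+\log\Delta)$ in metrics of bounded doubling dimension. Here $\Delta$ is $2U$ divided by the smallest distance. This matches item 1 whenever $\log\Delta=O(\sqrt\rho)$. For $n$ cities in an arbitrary metric, the ratio is $O(\sqrt\rho\log^2 n\log\Delta)$.

3. The bound on distances is essential. For every $\eta>0$, if distances up to $(1+\eta)U$ are allowed, the lower bound becomes $\rho-\eta$.

4. In the off-site model, put $L=\log(2/(1-2\alpha))$. Every order chosen without the station locations can be forced to lose $\Omega(L/\log L)$, even with a single station. A minimum spanning tree gives an order with ratio $O(\rho L)$. This is $O(L)$ if swap times are uniform or at most $U$.

## 2 Preliminaries

Splitting a fixed tour into feasible trips is the *route-first, cluster-second* method [1]. Li *et al.* [8] analyzed tour splitting for distance constrained vehicle routing, and Khuller *et al.* [7] used it for the *tour gas station problem*. The factor $1/(1-2\alpha)$ of [9] descends from these works.

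Better ratios are known when the order may depend on the depot. Nagarajan and Ravi [10] grouped the customers by the distance budget left on reaching them, and obtained logarithmic guarantees. Friggstad and Swamy [4] improved the ratio to $O(\log U/\log\log U)$ for integer distances. Our Lemma 3.3 borrows the grouping of [10], but uses it only in the analysis.

Orders that must work for many inputs have been studied in *a priori routing* [2] and as *universal tours* [5, 6, 11]. There the customers or their demands are unknown. Here every city must be served, and the refueling network is unknown. We use the sparse partitions of Jia *et al.* [6] for general metrics. The count of rows and columns in Theorem 4.1 is the usual grid argument for stabbing numbers (cf. [3]). We know of no earlier lower bounds for orders that are oblivious to stations or swap times.

## 3 Fixed Order EV Touring

Let $w$ be a metric on the cities $V$ and the stations $F$. A swap at station $s$ takes time $b(s)\in[b_{\min},b_{\max}]$. Unless stated otherwise, all distances are at most $U$. Logarithms are binary.

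A *tour* is a closed walk through all cities, with at least one swap, in which every *leg* between consecutive swaps has length at most $U$. Its cost is its length plus its swap times, and $OPT$ is the minimum cost. Thus the vehicle starts empty at a station. This is the on-site convention of [9], and we use it in both models.

A tour *follows* a cyclic order $\pi$ of $V$ if it contains the cities in this order as a subsequence. We say that the cities are *served* at those visits. Let $OPT_\pi$ be the least cost of such a tour. It is computable in polynomial time: for each starting station and position in $\pi$, solve a shortest path problem on the pairs (number of cities served, current station). The *ratio* of $\pi$ is $OPT_\pi/OPT$.

A *sortie* is a walk of length at most $U/2$ that starts at a station $s$. Its *price* is $(U+b(s))/c_0$, where $c_0=U+b_{\min}$. Prices therefore lie in $[1,\rho]$. The *slack* of $s$ at $v$ is

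$$\sigma_s(v)=U/2-w(s,v).$$

After visiting $v$, a sortie from $s$ travels at most $\sigma_s(v)$. Conversely, any walk from $v$ of at most this length extends to a sortie from $s$.

A family of sorties *serves* $\pi$ if $\pi$ is partitioned into intervals, one for each sortie, and each sortie visits its interval in forward or backward order.

**Lemma 3.1.**

*(a) A tour of cost $X$ yields sorties that cover $V$ and have total price at most $(4X+2U)/c_0$. If the tour follows $\pi$, they serve $\pi$.*

*(b) Sorties of total price $C$ that cover $V$ yield a tour of cost at most $2c_0C$. If they serve $\pi$, the tour follows $\pi$.*

*(c) If $OPT\le U/2$, then $OPT_\pi\le 3w(\pi)+2\,OPT$, where $w(\pi)$ is the length of $\pi$.*

*Proof.* (a) Let the tour have length $\lambda$. While two consecutive legs have total length at most $U$, drop the swap between them. At most $\max\{1,2\lambda/U\}$ swaps remain. Split each leg at its midpoint into two sorties, one from each end. Each remaining swap starts two sorties, so $c_0$ times the total price is at most $2U+4\lambda+2(X-\lambda)\le 2U+4X$.

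(b) For each sortie in turn, swap at its station $s$ and make a round trip of length at most $U$ through its cities, in the required direction. Swap again and drive to the next station. This costs at most $2(U+b(s))$.

(c) Let $s$ be a station used by an optimal tour. Then $b(s)\le OPT$, and every city is within $OPT/2$ of $s$. Cut $\pi$ into at most $1+2w(\pi)/U$ intervals of length at most $U/2$. Serve each by a round trip from $s$, which costs at most the length of the interval plus $2\,OPT$. □

For $Z\subseteq V$, take a minimum spanning tree $M$ of $Z$ and an Euler tour of the doubled tree. The *tree order* of $Z$ lists the cities by their first visits.

To serve this order, we cut the Euler tour into subwalks, called *pieces*, and drop one *closing edge* between consecutive pieces. The cities first visited on a piece form an interval. A piece that starts at $v$ can be served from $s$ if its length is at most $\sigma_s(v)$.

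**Lemma 3.2.** *If $A\subseteq Z$ is covered by $q$ walks of length at most $r$, then the edges $e$ of $M$ with both ends in $A$ satisfy $\sum_e\min\{w(e),r\}\le 2qr$.*

*Proof.* The tree $M$ is also minimum for the weights $\min\{w,r\}$. Shortcut the walks to $A$ and link them by at most $q-1$ edges. This connects $A$ with weight at most $2qr$. Replacing the edges of $M$ inside $A$ by this graph leaves $Z$ connected, so those edges weigh no more. □

### 3.1 Uniform cost

We first count sorties and ignore their prices.

**Lemma 3.3.** *Suppose $k$ sorties from a set $S$ of stations cover $Z$, and put $\sigma=\max_{s\in S}\sigma_s$. Suppose $0<\delta\le U$ and $\max\{\sigma(u),w(u,v)\}\ge\delta$ for all distinct $u,v\in Z$. Then $O(k\log(2U/\delta))$ sorties from $S$ serve the tree order of $Z$.*

*Proof.* For an edge $e=uv$ of $M$, let

$$h(e)=\max\{\sigma(u),\sigma(v),w(e)\}\in[\delta,U],\qquad g(e)=w(e)/h(e).$$

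The edges with $r/2<h(e)\le r$ have both ends in $A=\{v\in Z:\sigma(v)\le r\}$. A sortie travels at most $r$ after its first city in $A$. By Lemma 3.2, these edges have total length at most $2kr$, and hence total $g$-weight at most $4k$. Summing over $r=U,U/2,\dots$ gives $g(M)\le 4k\log(2U/\delta)$.

Cut the Euler tour greedily into maximal pieces of $g$-weight at most $1/2$. There are at most $1+4g(M)$ pieces. Consider a piece of length $\lambda$ that starts at $v$. Each of its edges has $g(e)<1$, so $h(e)$ is the value of $\sigma$ at one of its ends. As $\sigma$ is 1-Lipschitz, $h(e)\le\sigma(v)+\lambda$. Therefore

$$\lambda=\sum_e g(e)h(e)\le(\sigma(v)+\lambda)/2.$$

Hence $\lambda\le\sigma(v)$, and the piece can be served from $S$. □

### 3.2 Non-uniform cost

Lemma 3.3 may use an expensive station for every piece. In doubling metrics, this can be avoided.

A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius. For any $r$, choose a maximal set of cities that are pairwise more than $r/2$ apart, and assign each city to a nearest one. This gives *cells* of diameter at most $r$. For bounded $d$, every ball of radius $O(r)$ meets $O(1)$ cells.

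**Lemma 3.4.** *Consider the on-site model in a metric of bounded doubling dimension. If $k$ sorties of total price $C$ cover $Z$, then sorties of total price $O((k+\log\Delta)C)$ serve the tree order of $Z$.*

*Proof.* Assign each $x\in Z$ to a sortie that visits it, and let $a(x)\ge0$ be the slack of that sortie's station at $x$. The sortie ends within distance $a(x)$ of $x$. For $v\in Z$, define

$$R(v)=\max\{a(x): x\in Z,\ w(x,v)\le a(x)/2\}.$$

The choice $x=v$ is allowed. Call the sortie assigned to a maximizer the *witness* of $v$. Its station has slack between $R(v)/2$ and $3R(v)/2$ at $v$, and it ends within $3R(v)/2$ of $v$.

Cut the Euler tour greedily, making the piece that starts at $v$ maximal subject to length at most $R(v)/100$. Every piece can be served from the station of its witness. The last piece then has price at most $C$. The others are of two kinds.

*Long closing edges.* Suppose the closing edge $e$ has $w(e)>R(v)/100$. Serve the piece from the station of the witness $Q$, and charge it to $Q$. Both ends of $e$ are within $152\,w(e)$ of the end of $Q$.

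For a given $Q$ and $r$, only $O(1)$ such edges have length in $(r/2,r]$. Indeed, their ends lie in $O(1)$ cells of diameter at most $r/2$. These edges form a forest on the cells, since otherwise one of them could be replaced in $M$ by a shorter edge inside a cell. Each edge closes at most two pieces, and there are $O(\log\Delta)$ length classes. So these pieces have total price $O(C\log\Delta)$.

*Short closing edges.* Each remaining piece, together with its closing edge, has length in $(R(v)/100,\,R(v)/50]$. For each power of two $r$, group the pieces with $r/2<R(v)\le r$ by the cell containing $v$, using cells of diameter at most $r/50$. Only $O(\log\Delta)$ values of $r$ occur.

Fix a group and the start $v$ of one of its pieces. Let $A$ be the set of cities of $Z$ within $r/25$ of $v$. All pieces of the group, and their closing edges, lie in $A$. Every $y\in A$ has $a(y)\le r$, since otherwise $w(y,v)\le a(y)/2$ and $R(v)>r$.

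Suppose the cities of $A$ are assigned to $q$ different sorties. Then $q$ walks of length at most $r$ cover $A$. By Lemma 3.2, the edges of $M$ inside $A$ have total length at most $2qr$. Each edge is traversed twice, and each piece with its closing edge is longer than $r/200$. Hence the group has at most $800q$ pieces.

Call one of the $q$ sorties *strong* if it is assigned some $y\in A$ with $a(y)\ge r/10$. At the start of every piece of the group, its station has slack at least $r/10-r/25-r/50>r/100$. The station of the witness $Q$ of $v$ has slack at least $r/4-r/50$ there. Serve the whole group from the cheapest of these stations, and charge at most 800 pieces to each of the $q$ sorties.

A strong sortie pays at most its own price per piece. It ends within $r+r/25$ of $v$, so for each $r$ it is charged in this way by $O(1)$ groups. These charges total $O(C\log\Delta)$.

Any other sortie $Q'$ pays at most the price of $Q$ per piece. It ends at a point $z'$ within $r/10+r/25=0.14r$ of $v$. The station of $Q$ therefore has slack between $0.11r$ and $1.64r$ at $z'$. Thus the pair $(Q,Q')$ leaves $O(1)$ choices of $r$, and $O(1)$ choices of the cell for each. These charges total $O(kC)$. □

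## 4 Oblivious EV Touring

In the on-site model, an oblivious order may depend on the metric, $U$, $b_{\min}$ and $b_{\max}$, but not on the function $b$. In the off-site model, it may depend on the metric on $V$ and on $U$, $\alpha$, $b_{\min}$ and $b_{\max}$, but not on the stations.

For each lower bound, we draw the hidden data at random. We bound $OPT$ for every outcome, and show that every fixed order has a large expected cost. By averaging, every deterministic or randomized rule has a large expected ratio on some outcome. Table 1 lists the results.

| Model | Condition | Ratio in [9] | Lower bound | Upper bound |
|---|---|---|---|---|
| On-site | $w\le U$, doubling | $O(\rho)$ | $\Omega(\sqrt\rho)$ | $O(\sqrt\rho+\log\Delta)$ |
| On-site | $w\le U$ | $O(\rho)$ | $\Omega(\sqrt\rho)$ | $O(\sqrt\rho\log^2n\log\Delta)$ |
| On-site | $w\le(1+\eta)U$ | – | $\rho-\eta$ | $4\rho$ |
| Off-site | $w<U/2$, $\rho=O(1)$ | $O(\frac1{1-2\alpha})$ | $\Omega(L/\log L)$ | $O(L)$ |

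Table 1: Ratios of oblivious orders, where $L=\log(2/(1-2\alpha))$

### 4.1 On-site station EV touring

We call a station *fast* if its swap time is $b_{\min}$, and *slow* if it is $b_{\max}$. The first example has a corridor of slow stations whose position and direction are hidden.

**Theorem 4.1.** *For all $U$ and $b_{\min}\le b_{\max}$, there is an on-site metric on which every oblivious order has worst-case ratio $\Omega(\sqrt\rho)$. Its distances are at most $U$, its doubling dimension is bounded by an absolute constant, and $\Delta=O(\rho)$.*

*Proof.* Let $m=\lceil\rho\rceil$, and scale time so that $U=2m$. Take $V=\{1,\dots,5m\}^2$ with $w(u,v)=\min\{\|u-v\|_2,U\}$. Let $V_0=\{2m+1,\dots,3m\}^2$ be the middle square.

Choose a line $\ell$ uniformly among the $m$ rows and $m$ columns that meet $V_0$. The stations within distance $m$ of $\ell$ are slow, and the others are fast.

Suppose $\ell$ is a column; rows are symmetric. In each row, on each side of $\ell$, one sortie from the fast station at distance $m+1$ covers the $m$ slow cities. Two more fast sorties cover the remaining cities on that side. Five slow sorties cover $\ell$. The total price is $30m+5\rho\le65\rho$, so $OPT\le130\rho c_0$ by Lemma 3.1(b).

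Now fix $\pi$, and cut its restriction to $V_0$ into $m$ blocks of $m$ consecutive cities. A block that meets $x$ rows and $y$ columns has $xy\ge m$, so $x+y\ge2\sqrt m$. Hence the expected number of blocks that meet $\ell$ is at least

$$\frac{m\cdot2\sqrt m}{2m}=\sqrt m.$$

A sortie serves at most $m+1$ consecutive cities, which belong to at most two blocks. No sortie from a fast station reaches $\ell$. Serving $\pi$ therefore has expected price at least $\rho\sqrt m/2$. By Lemma 3.1(a), the expectation of $OPT_\pi$ is at least $\rho c_0(\sqrt\rho-4)/8$. □

The path that sweeps this grid row by row is a minimum spanning tree with two odd vertices, so Christofides' algorithm may return its order. The rows of $V_0$ can then be taken as the blocks, and a column through $V_0$ meets all $m$ of them. That order has ratio $\Omega(\rho)$.

The example suggests finishing each small neighborhood before moving on. Algorithm 1 does so, with neighborhoods of diameter $U/\sqrt\rho$.

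> **Algorithm 1: An oblivious order for the on-site model**
>
> **Input:** the metric on $V$, the capacity $U$ and the bound $\rho$
>
> **Output:** an order $\pi$ of $V$
>
> 1. Put $\kappa=\sqrt\rho$ and $t=U/\kappa$.
> 2. Partition $V$ into cells of diameter at most $t$, so that every walk of length at most $t$ meets at most $D$ cells.
> 3. Concatenate the tree orders of the cells, in any sequence.

In doubling metrics, the cells of Section 3.2 give $D=O(1)$. For any $n$-point metric and any $r$, Jia *et al.* [6] construct in polynomial time a partition into sets of diameter $O(r\log n)$ such that each ball of radius $r$ meets $O(\log n)$ sets. Taking $r=\Theta(t/\log n)$ gives $D=O(\log^2n)$.

**Theorem 4.2.** *Suppose all distances are at most $U$. For every choice of swap times in $[b_{\min},b_{\max}]$, the order of Algorithm 1 has ratio $O(\sqrt\rho+\log\Delta)$ in metrics of bounded doubling dimension. In general metrics, it has ratio $O(\sqrt\rho\log^2n\log\Delta)$.*

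*Proof.* Suppose first that $OPT\le U/2$. An optimal tour splits into at most $1+\kappa/2$ walks of length at most $t$, so there are $O(D\kappa)$ cells. Each cell, with the step to the next one, adds at most $3\,OPT$ to $w(\pi)$. Lemma 3.1(c) gives the claim.

Otherwise, Lemma 3.1(a) covers $V$ by sorties of total price $C\le8\,OPT/c_0$. Consider one of them, of price $c$. For $j\ge0$, its *$j$-th segment* consists of the visits at which the unused part of the budget $U/2$ lies in $[jt,(j+1)t)$. Call the segment *high* if $j-1\ge\max\{1,c/\kappa\}$, and *low* otherwise. There are at most $\kappa$ high segments and at most $3+c/\kappa$ low ones.

Give each high segment a credit of $c$. Give each low segment a credit of $\min\{\rho,\kappa c\}$, which is at least $\kappa$. The credits of the sortie total at most

$$\kappa c+3\kappa c+(c/\kappa)\rho=5\kappa c.$$

For a cell $Z$, let $B(Z)$ be the total credit of the segments that meet it. Each segment has length at most $t$, so

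$$\sum_ZB(Z)\le5D\kappa C.\tag{1}$$

Suppose $q$ segments meet $Z$. By Lemma 3.2, the Euler tour of $Z$ has length at most $4qt$. For any $\lambda>0$, it can thus be cut into at most $1+4qt/\lambda$ pieces of length at most $\lambda$.

*Case 1: a high segment meets $Z$.* Take one of minimum price $c$, and let $j$ be its index. Throughout $Z$, its station has slack at least $(j-1)t\ge t\max\{1,c/\kappa\}$. Serving $Z$ from this station has price at most $c+4q\min\{c,\kappa\}$. The chosen segment has credit $c$, and each of the $q$ segments has credit at least $\min\{c,\kappa\}$. So the price is at most $5B(Z)$.

*Case 2: all $q$ segments are low, and $B(Z)\ge\rho$.* Take $\lambda=U/2$, and serve each piece from the station at its first city. The price is at most

$$\rho(1+8qt/U)=\rho+8\kappa q\le9B(Z).$$

*Case 3: all $q$ segments are low, and $B(Z)<\rho$.* Then the credit of each segment is $\kappa$ times the price of its sortie. The sorties that meet $Z$ therefore have total price $C_Z\le B(Z)/\kappa<\kappa$. In particular, there are at most $C_Z<\kappa$ of them.

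In a doubling metric, Lemma 3.4 serves $Z$ at price $O((\kappa+\log\Delta)B(Z)/\kappa)$. In a general metric, apply Lemma 3.3 to the stations of these sorties, with $\delta$ the smallest distance. It uses $O(C_Z\log\Delta)$ sorties, each of price less than $\kappa$, for a total of $O(B(Z)\log\Delta)$.

Summing over the cells by (1) and applying Lemma 3.1(b) proves both bounds. □

This proof uses the fact that the vehicle can drive directly between any two stations. The next example shows that the square root cannot be attained without it.

**Theorem 4.3.** *For all $U$, $b_{\min}\le b_{\max}$ and $\eta>0$, there is an on-site metric with distances at most $(1+\eta)U$ on which every oblivious order has worst-case ratio at least $\rho-\eta$.*

*Proof.* The cities are the $m^d$ points of $\{1,\dots,m\}^d$ and its $dm^{d-1}$ axis-parallel lines, where $d,m\ge2$. Join each point to each line through it by an edge of length $U/2$. Let $w$ be the shortest path metric, truncated at $(1+\eta)U$. Choose a direction uniformly at random. The lines in this direction are fast, and all other cities are slow.

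Intersecting lines are at distance $U$, and the intersection graph of the lines is connected. So a closed walk with at most $2dm^{d-1}$ legs visits all lines. Add a round trip to each point from its fast line. This gives

$$OPT\le m^d(U+b_{\min})+2dm^{d-1}(U+b_{\max}).$$

Fix $\pi$ and restrict it to the points. Call a pair $x,y$ of consecutive points *bad* if no fast line contains both. Each of the $m^d$ pairs is bad with probability at least $1-1/d$.

Consider a tour that follows $\pi$, and its part from serving $x$ to serving $y$, for a bad pair. This part has length at least $U$. Count swaps in its interior with weight 1, and swaps at its two ends with weight $1/2$. We claim that the slow swaps have weight at least 1.

All distances are at least $U/2$. Hence the vehicle either swaps at $x$, or next visits a line through $x$ and swaps there. Likewise, it either swaps at $y$, or has just swapped at a line through $y$. If there is no interior swap, it swaps at both ends, and the claim holds.

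Suppose there are interior swaps and all are fast. Distinct fast lines are more than $U$ apart, so these swaps take place at a single line. That line is within distance $U$ of both $x$ and $y$, and therefore contains both. This contradicts the choice of the pair and proves the claim.

The expectation of $OPT_\pi$ is thus at least $(1-1/d)m^d(U+b_{\max})$. The ratio is at least $\rho(1-1/d)/(1+2d\rho/m)$. Take $d$, and then $m$, sufficiently large. □

This is tight up to a constant factor. In a feasible on-site instance, all edges of a minimum spanning tree have length at most $U$. Its Euler tour has length $\lambda\le2\lambda^*$, where $\lambda^*$ is the length of an optimal tour. If $\lambda\le U$, one swap at the fastest station gives ratio at most 2. Otherwise, dropping swaps as in Lemma 3.1(a) leaves at most $2\lambda/U$ of them. Since $OPT\ge\lambda^*(U+b_{\min})/U$, the tree order has ratio at most $4\rho$.

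### 4.2 Off-site station EV touring

In the off-site example, the slack decreases toward a hidden point. An optimal sortie serves one city at every distance scale on its way to that point. An order can prepare each city for only two continuations, whereas the network offers four.

**Theorem 4.4.** *For every $\alpha<1/2$ sufficiently close to $1/2$, there is a metric on the cities for which every oblivious order has worst-case ratio $\Omega(L/\log L)$. This holds with a single station, any swap time, and all distances less than $U/2$.*

*Proof.* Let $k$ be the largest integer with $(4k+8)^{k-1}(1/2-\alpha)\le1/24$. Then $k=\Theta(L/\log L)$. Put $K=4k+8$ and

$$r_i=K^{k-1-i}(1/2-\alpha)U,\qquad 0\le i<k.$$

Take a complete 4-ary tree with depths $0,\dots,k-1$. Replace each node of depth $i$ by an *entry*, an *exit* and $k$ cities. Join each of these cities to the entry and to the exit, and join the exit to the entries of the node's children. All these edges have length $r_i$. Entries and exits are only road junctions, and $w$ is the shortest path metric. Its diameter is at most $8r_0\le U/3$.

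Choose a root-to-leaf path $P$ uniformly at random, and let $z$ be the exit of its leaf. Place the station $s$ so that

$$w(s,v)=U/2-w(v,z)\qquad\text{for every city }v.$$

This extends the metric on the cities, because the function is 1-Lipschitz and any two of its values sum to at least $U/3$. The slack at $v$ is $w(v,z)$. Its minimum over the cities is $r_{k-1}$, so the farthest city is at distance exactly $\alpha U$ from $s$. Every sortie has price 1.

Any choice of one city in each node of $P$ lies on a shortest path to $z$. Hence $k$ sorties cover the cities of $P$. Now consider a subtree that hangs off $P$ below a node of depth $i$. Its cities have slack at least $2r_i$, and its edges have total length at most

$$(2k+4)\,r_{i+1}\sum_{j\ge0}(4/K)^j\le Kr_{i+1}=r_i.$$

So one sortie covers it. There are $3(k-1)$ such subtrees, and Lemma 3.1(b) gives $OPT\le8kc_0$.

Fix $\pi$. Let $u$ be a city in a node of $P$ of depth $i\le k-2$, and let $T$ be the subtree rooted at the next node of $P$. Call $u$ *stuck* if neither of its two neighbors in $\pi$ lies in $T$. Given that $P$ passes through its node, $u$ is stuck with probability at least $1/2$. The expected number of stuck cities is therefore at least $k(k-1)/2$.

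We claim that a sortie serves at most two stuck cities. Let $u$ be the first, with $i$ and $T$ as above. At $u$, the unused budget is at most $w(u,z)<2r_i+4r_{i+1}$. The next city served, say $u'$, is a neighbor of $u$ in $\pi$, so it lies outside $T$. Every other city is at distance at least $2r_i$ from $u$. The unused budget at $u'$ is thus less than $4r_{i+1}<r_i$.

This budget is too small to enter $T$. It is also too small to reach any further city of depth at most $i$. So no stuck city is served after $u'$, and the claim follows.

Serving $\pi$ therefore takes at least $k(k-1)/4$ sorties in expectation. By Lemma 3.1(a), the expectation of $OPT_\pi$ is $\Omega(k^2c_0)$, and the ratio is $\Omega(k)$. □

The tree order comes within a factor $\log L$ of this bound. It does not even need to know $U$ or $\alpha$.

**Theorem 4.5.** *In the off-site model with all distances at most $U$, the tree order of $V$ has ratio $O(\rho L)$.*

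*Proof.* The order has length at most $2\,OPT$, so Lemma 3.1(c) settles the case $OPT\le U/2$. Otherwise, Lemma 3.1(a) covers $V$ by $k\le8\,OPT/c_0$ sorties. Apply Lemma 3.3 with $Z=V$, $S=F$ and $\delta=(1/2-\alpha)U$. It serves the order by $O(kL)$ sorties, each of price at most $\rho$. Lemma 3.1(b) completes the proof. □

## 5 Concluding Remarks

We have measured the cost of choosing the visiting order before looking at the stations. Under the distance assumptions of [9], the linear dependence on the swap-time spread can be reduced to a square root, up to the logarithmic terms of Theorem 4.2, and no further. For bounded spread, the factor $1/(1-2\alpha)$ can be reduced to its logarithm, which is optimal up to a double-logarithmic factor.

Two gaps remain. We do not know whether an oblivious order can attain $O(\sqrt\rho)$ with no dependence on $n$ or $\Delta$. We also do not know whether $L$ or $L/\log L$ is the right order of growth in the off-site model.
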